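# A Direct Proof of the Ordered Completion Theorems for mini-gringo

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered completion describes the stable models of a logic program by a first-order formula that records the order in which atoms are derived. [Heuer, 2025] defined two versions of it for the language mini-gringo and showed that both are correct for standard interpretations over the predicates of the program. The version with comparison predicates captures the finite stable models, and the version with level mapping captures all stable models. We give a short, self-contained proof of both theorems. It rests on the observation that the reduct and the ordered completion speak about the same relation, namely that a set of atoms supports an atom. One direction then follows by choosing a minimal atom, and the other by concatenating finite derivations. The proof needs no normal form for reducts, no consequence operator or least model theorem, and no conversion of orders into ranks.

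## 1 Introduction

In Answer Set Programming, the meaning of a program is given by its stable models. To reason about a program with a classical theorem prover, we need a classical description of these models. Completion [Clark, 1978] provides one for tight programs [Fages, 1994], but it can admit too many models when there is positive recursion. For example, the program

$$p(1..2) \leftarrow p(1..3), \qquad \{p(3)\} \tag{1.1}$$

has the stable models $\emptyset$ and $\{p(1),p(2),p(3)\}$. Its completion also accepts $\{p(1),p(2)\}$, where every justification is circular.

Ordered completion [Asuncion et al., 2012] excludes such models by demanding that an atom be justified by earlier atoms. [Heuer, 2025] carried this idea over to mini-gringo, which has arithmetic, choice rules, and terms with no value or several values. For sets of atoms over the predicates of the program, he obtained two theorems. If the order is expressed by new predicates, ordered completion captures the finite stable models. If it is expressed by levels in the natural numbers, it captures all stable models.

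His proof takes more than twenty lemmata. It brings reducts into a normal form, defines well-supported models both for programs and for these normal forms, and transfers them in each direction. It then applies the least model theorem for definite clauses, turns the stages of the consequence operator into an order, and turns that order into ranks.

The goal of this paper is a proof without these intermediate objects. For a candidate model $I$, we define when a subset of $I$ *supports* an atom, and we show the following for every model $I$ of the program:

- A subset of $I$ satisfies the reduct iff it contains every atom of $I$ that it supports.
- Apart from its order axioms, the ordered completion says that every atom of $I$ is supported by its predecessors.

Both theorems follow from these two statements by one short argument for each direction. The proof consists of four lemmata and uses no result from the literature. The ideas behind them have propositional precursors, which we credit in Section 5.2.

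Section 2 recalls the definitions. Section 3 introduces support and proves the two statements above. Section 4 derives the theorems, and Section 5 compares the proof with earlier work.

## 2 Review: mini-gringo and Ordered Completion

This section contains only definitions. They are those of [Heuer, 2025], which builds on [Lifschitz et al., 2019; Fandinno et al., 2024].

### 2.1 Syntax and Semantics

The *precomputed terms* are the numerals, which we identify with the integers, the symbolic constants, and $\mathit{inf}$ and $\mathit{sup}$. They carry a total order that extends the order of the integers. *Terms* are built from precomputed terms and variables with the absolute value and the binary operations $+$, $-$, $\times$, $/$, $\backslash$, and $..$ (interval).

An *atom* has the form $p(\mathbf t)$ for a tuple $\mathbf t$ of terms, and it is *precomputed* if these terms are. A *body* is a finite conjunction of positive literals $p(\mathbf t)$, negated literals $\mathit{not}\ p(\mathbf t)$ and $\mathit{not}\ \mathit{not}\ p(\mathbf t)$, and comparisons between terms. A *program* $\Pi$ is a finite set of

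- *basic rules* $p(\mathbf t)\leftarrow \mathit{Body}$,
- *choice rules* $\{p(\mathbf t)\}\leftarrow \mathit{Body}$, and
- *constraints* $\leftarrow \mathit{Body}$.

In the first two cases $p(\mathbf t)$ is the *head atom*. We write $\mathit{Body}(R)$ for the body of a rule $R$, $\mathit{Body}^+(R)$ for its set of positive literals, and $\mathcal L(\Pi)$ for the set of predicates in $\Pi$, where a predicate is a name together with an arity. An *instance* of a rule results from substituting precomputed terms for all its variables.

**Definition 2.1 (Values).** The finite set $[t]$ of values of a ground term $t$ is $\{t\}$ if $t$ is precomputed. Otherwise, with $m$ and $n$ ranging over the integers in $[t_1]$ and $[t_2]$, it consists of

- the numbers $|m|$, if $t$ is $|t_1|$,
- the numbers $m\circ n$, if $t$ is $t_1\circ t_2$ with $\circ\in\{+,-,\times\}$,
- the integers $k$ with $m\le k\le n$, if $t$ is $t_1..t_2$,
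- the numbers $\mathit{round}(m/n)$ with $n\ne0$, if $t$ is $t_1/t_2$,
- the numbers $m-n\cdot\mathit{round}(m/n)$ with $n\neq0$, if $t$ is $t_1\backslash t_2$.

Here $\mathit{round}$ rounds towards zero. Values of tuples are taken componentwise. For a ground atom we put $[p(\mathbf t)]=\{p(\mathbf r)\mid \mathbf r\in[\mathbf t]\}$.

**Definition 2.2 ($\tau$).** For a ground atom $A$, the transformation $\tau$ maps $A$, $\mathit{not}\ A$, and $\mathit{not}\ \mathit{not}\ A$ to

$$\bigvee_{a\in[A]}a,\qquad \bigvee_{a\in[A]}\neg a,\qquad \bigvee_{a\in[A]}\neg\neg a,$$

respectively. It maps a ground comparison to $\top$ if it holds for some values of its two sides, and to $\bot$ otherwise. On bodies it acts conjunct by conjunct. A ground basic rule and a ground choice rule with head atom $A$, and a ground constraint, are mapped to

$$\tau(\mathit{Body})\to\bigwedge_{a\in[A]}a,\qquad \tau(\mathit{Body})\to\bigwedge_{a\in[A]}(a\lor\neg a),\qquad \neg\tau(\mathit{Body}),$$

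respectively. The theory $\tau(\Pi)$ consists of the formulas $\tau(R)$ for all instances $R$ of rules of $\Pi$.

As usual, $\neg F$ abbreviates $F\to\bot$, and $\top$ abbreviates $\neg\bot$.

**Definition 2.3 (Stable Models).** Let $I$ be a set of precomputed atoms. The *reduct* $F^I$ is $\bot$ if $I\not\models F$. Otherwise, $a^I=a$ for an atom $a$, and $(F_1\otimes F_2)^I=F_1^I\otimes F_2^I$ for $\otimes\in\{\land,\lor,\to\}$. The set $I$ is a *stable model* of $\Pi$ if it satisfies $\tau(\Pi)^I=\{F^I\mid F\in\tau(\Pi)\}$ and no proper subset of $I$ does.

Only atoms of $I$ occur in the reduct. It therefore makes no difference whether we ask $I$ to be a minimal model of the reduct or its least model.

### 2.2 Two-Sorted Formulas

The signature $\sigma_0$ has a general sort and an integer subsort. It contains the precomputed terms, the predicates, the comparison symbols, and the integer functions $|\cdot|,+,-,\times$. Program variables have the general sort.

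The *standard interpretation* $I{\uparrow}\sigma_0$ has the precomputed terms and the integers as its domains. It gives constants, arithmetic, and comparisons their usual meaning, and it makes exactly the precomputed atoms in $I$ true.

**Definition 2.4 ($\mathit{val}$).** Let $M,N,K$ be fresh integer variables. The formula $\mathit{val}_t(V)$ is $V=t$ if $t$ is a precomputed term or a variable. It is $\exists M(\mathit{val}_{t_1}(M)\land V=|M|)$ if $t$ is $|t_1|$. If $t$ is $t_1\circ t_2$, it is

$$\exists M,N,K\,(\mathit{val}_{t_1}(M)\land \mathit{val}_{t_2}(N)\land C),$$

where $C$ is

- $V=M\circ N$, for $\circ\in\{+,-,\times\}$ (here $K$ can be omitted),
- $M\le K\le N\land V=K$, for intervals,
- $Q\land((M\times N\ge0\land V=K)\lor(M\times N<0\land V=-K))$, for $/$,
- $Q\land((M\times N\ge0\land V=M-K\times N)\lor(M\times N<0\land V=M+K\times N))$, for $\backslash$,

and $Q$ stands for $K\times|N|\le|M|<(K+1)\times|N|$. For tuples, $\mathit{val}_{\mathbf t}(\mathbf V)$ is the conjunction over the components.

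In the last case, [Heuer, 2025] has the misprint $K=1$ for $K+1$.

**Definition 2.5 ($\tau^B$ and $F_R$).** The transformation $\tau^B$ maps $p(\mathbf t)$ to $\exists\mathbf V(\mathit{val}_{\mathbf t}(\mathbf V)\land p(\mathbf V))$. For negated literals, $p(\mathbf V)$ is replaced by $\neg p(\mathbf V)$ or $\neg\neg p(\mathbf V)$. A comparison $t_1\bowtie t_2$ is mapped to

$$\exists V_1,V_2(\mathit{val}_{t_1}(V_1)\land\mathit{val}_{t_2}(V_2)\land V_1\bowtie V_2).$$

All quantified variables are fresh, and $\tau^B$ acts on bodies conjunct by conjunct.

For a rule $R$ with head atom $p(\mathbf t)$, the formula $F_R(\mathbf X)$ is $\mathit{val}_{\mathbf t}(\mathbf X)\land\tau^B(\mathit{Body}(R))$, with the additional conjunct $\neg\neg p(\mathbf X)$ if $R$ is a choice rule.

### 2.3 Ordered Completion

There are two ways to say that $q(\mathbf Z)$ comes before $p(\mathbf X)$. We write $\mathit{ord}(q(\mathbf Z),p(\mathbf X))$ for either of them.

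- The signature $\sigma_0^<$ adds a predicate $<_{qp}$ for each pair of predicates. Here the formula is $\mathbf Z<_{qp}\mathbf X$.
- The signature $\sigma_0^{lvl}$ adds an integer-valued function $\mathit{lvl}_p$ for each predicate. Here the formula is $\mathit{lvl}_q(\mathbf Z)<\mathit{lvl}_p(\mathbf X)$.

An *extension* of $I{\uparrow}\sigma_0$ interprets the new symbols and leaves everything else unchanged.

**Definition 2.6 (Ordered Completion).** For $p\in\mathcal L(\Pi)$, let

$$\overleftarrow{\mathit{Comp}}(p)=\forall\mathbf X\Big(\bigvee_R\exists\mathbf Y\,F_R(\mathbf X)\to p(\mathbf X)\Big),$$

$$\overrightarrow{\mathit{OC}}(p)=\forall\mathbf X\Big(p(\mathbf X)\to\bigvee_R\exists\mathbf Y\Big(F_R(\mathbf X)\land\bigwedge_{q(\mathbf t')\in \mathit{Body}^+(R)}\exists\mathbf Z\big(\mathit{val}_{\mathbf t'}(\mathbf Z)\land q(\mathbf Z)\land \mathit{ord}(q(\mathbf Z),p(\mathbf X))\big)\Big)\Big).$$

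Here $R$ ranges over the rules of $\Pi$ whose head atom has predicate $p$, $\mathbf Y$ lists the variables of $R$, and $\mathbf X,\mathbf Z$ are fresh. Let $\mathit{Cons}(\Pi)$ be the conjunction of the formulas $\forall\mathbf Y\,\neg\tau^B(\mathit{Body}(R))$ over the constraints $R$ of $\Pi$.

Both versions of the ordered completion consist of the formula

$$\mathit{Cons}(\Pi)\land\bigwedge_{p\in\mathcal L(\Pi)}\big(\overleftarrow{\mathit{Comp}}(p)\land\overrightarrow{\mathit{OC}}(p)\big) \tag{2.1}$$

together with *order axioms*, stated for all $p,q,r\in\mathcal L(\Pi)$:

- The *ordered completion* $\mathit{OC}(\Pi)$, over $\sigma_0^<$, has the axioms $\forall\mathbf X\,\neg(\mathbf X<_{pp}\mathbf X)$ and $\forall\mathbf{XYZ}(\mathbf X<_{pq}\mathbf Y\land\mathbf Y<_{qr}\mathbf Z\to\mathbf X<_{pr}\mathbf Z)$.
- The *ordered completion with level mapping* $\mathit{OC}^*(\Pi)$, over $\sigma_0^{lvl}$, has the axioms $\forall\mathbf X(\mathit{lvl}_p(\mathbf X)\ge0)$.

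## 3 Support by a Set of Atoms

From now on we fix a program $\Pi$ and a set $I$ of precomputed atoms. By an instance we mean an instance of a rule of $\Pi$. We first define support, and then use it to read the reduct (Section 3.2) and the ordered completion (Section 3.3).

### 3.1 Definition of Support

Intuitively, a subset of $I$ supports an atom if it supplies the positive premises of a rule for this atom. The rest of the body is evaluated in $I$.

**Definition 3.1 (Support).** A set $H\subseteq I$ *enables* an instance $R$ if

1. $I\models\tau(\mathit{Body}(R))$, and
2. $[B]\cap H\ne\emptyset$ for every $B\in \mathit{Body}^+(R)$.

It *supports* a precomputed atom $a$ if it enables an instance whose head atom $A$ satisfies $a\in[A]$.

Support is *monotone*: if $H$ supports $a$ and $H\subseteq H'\subseteq I$, then $H'$ supports $a$. It is also *finitary*: if $H$ supports $a$, then so does a finite subset of $H$, since condition 2 needs only one atom for each positive literal.

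### 3.2 Support and the Reduct

We do not need to know the shape of the reduct. It is enough to know which subsets of $I$ satisfy it.

**Lemma 3.2.** *Let $H\subseteq I$. Then $H\models\tau(\Pi)^I$ iff $I\models\tau(\Pi)$ and $H$ contains every atom of $I$ that it supports.*

*Proof.* If $I\not\models\tau(\Pi)$, the reduct contains $\bot$ and both sides are false. So assume $I\models\tau(\Pi)$.

Write $H\Vdash F$ for $H\models F^I$. By Definition 2.3, $H\Vdash F$ implies $I\models F$. The same definition therefore gives

$$\begin{aligned}
H\Vdash a &\quad\text{iff}\quad a\in H,\\
H\Vdash\neg F &\quad\text{iff}\quad I\not\models F,\\
H\Vdash F\land G &\quad\text{iff}\quad H\Vdash F\text{ and }H\Vdash G,\\
H\Vdash F\lor G &\quad\text{iff}\quad H\Vdash F\text{ or }H\Vdash G.
\end{aligned}$$

Thus, for a positive literal $B$, we have $H\Vdash\tau(B)$ iff $[B]\cap H\neq\emptyset$. For any other body element $B$, we have $H\Vdash\tau(B)$ iff $I\models\tau(B)$. Hence $H\Vdash\tau(\mathit{Body}(R))$ iff $H$ enables the instance $R$.

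If $R$ is a constraint, then $H\Vdash\tau(R)$ by the clause for negation. Otherwise $R$ has a head atom $A$, and $\tau(R)$ is an implication $\tau(\mathit{Body}(R))\to G$ that is true in $I$. So $H\Vdash\tau(R)$ iff $H$ does not enable $R$ or $H\Vdash G$. If $H$ enables $R$, then

$$H\Vdash G\quad\text{iff}\quad[A]\cap I\subseteq H.$$

For a choice rule, this holds because $H\Vdash a\lor\neg a$ iff $a\in H$ or $a\notin I$. For a basic rule, it holds because $I$ satisfies $\tau(R)$ and its antecedent, so that $[A]\subseteq I$. Taking all instances together gives the claim. ∎

### 3.3 Support and the Ordered Completion

Let $J$ be an extension of $I{\uparrow}\sigma_0$ to either signature. For $a,b\in I$, we write $b\prec_J a$ if $J\models\mathit{ord}(b,a)$. The next lemma only spells out the formulas of Definition 2.6, and it assumes nothing about $\prec_J$.

**Lemma 3.3.** *Suppose that all predicates occurring in $I$ belong to $\mathcal L(\Pi)$. Then $J$ satisfies (2.1) iff $I\models\tau(\Pi)$ and every $a\in I$ is supported by $\{b\in I\mid b\prec_J a\}$.*

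*Proof.* For a ground term $t$ and a precomputed term $r$, we have $J\models\mathit{val}_t(r)$ iff $r\in[t]$. This follows by induction on $t$, because Definition 2.4 repeats Definition 2.1 clause by clause. For $/$ and $\backslash$, note that $Q$ holds iff $N\ne0$ and $K=\lfloor |M|/|N|\rfloor$. In that case $\mathit{round}(M/N)$ is $K$ if $M\times N\ge0$, and $-K$ otherwise.

Consequently, $J\models\tau^B(B)$ iff $I\models\tau(B)$ for every ground body element $B$. Moreover, $\mathit{val}$ and $\tau^B$ commute with substituting precomputed terms for variables. Quantifying over $\mathbf Y$ therefore amounts to ranging over the instances of a rule. For an instance $R$ with head atom $p(\mathbf t)$, the formula $F_R(\mathbf r)$ holds in $J$ iff

$$\mathbf r\in[\mathbf t],\qquad I\models\tau(\mathit{Body}(R)),\qquad\text{and } p(\mathbf r)\in I\text{ if $R$ is a choice rule}.$$

So $\mathit{Cons}(\Pi)$ says that $I\models\tau(R)$ for all instances $R$ of constraints, and the formulas $\overleftarrow{\mathit{Comp}}(p)$ say the same for basic rules. Choice rules impose no condition on these formulas, and their $\tau$-translations are tautologies. Together, these conjuncts of (2.1) express $I\models\tau(\Pi)$.

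Finally, let $a=p(\mathbf r)\in I$, and consider $\overrightarrow{\mathit{OC}}(p)$ at $\mathbf X=\mathbf r$. It asks for an instance $R$ with head atom $p(\mathbf t)$ such that $\mathbf r\in[\mathbf t]$, $I\models\tau(\mathit{Body}(R))$, and for each $B\in\mathit{Body}^+(R)$ the set $[B]$ contains some $b\in I$ with $b\prec_J a$. This says exactly that $\{b\in I\mid b\prec_J a\}$ supports $a$. ∎

## 4 The Ordered Completion Theorems

We prove one lemma for each direction, and each lemma serves both versions of the ordered completion. A relation on $I$ is *well-founded* if every non-empty subset of $I$ has an element with no predecessor in that subset.

The first lemma holds because a proper subset of $I$ must support a first atom that it omits.

**Lemma 4.1.** *Let $I\models\tau(\Pi)$, and let $\prec$ be a well-founded relation on $I$ such that every $a\in I$ is supported by $\{b\in I\mid b\prec a\}$. Then $I$ is a stable model of $\Pi$.*

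*Proof.* By Lemma 3.2, $I$ satisfies $\tau(\Pi)^I$. Let $H\subsetneq I$, and choose a $\prec$-minimal atom $a$ in $I\setminus H$. All predecessors of $a$ lie in $H$, so $H$ supports $a$ by monotonicity. As $a\notin H$, Lemma 3.2 shows that $H$ does not satisfy $\tau(\Pi)^I$. ∎

For the converse, we take as the level of an atom the earliest moment at which it can be derived.

**Lemma 4.2.** *If $I$ is a stable model of $\Pi$, then $I\models\tau(\Pi)$ and there is a function $\ell\colon I\to\mathbb N$ such that every $a\in I$ is supported by $\{b\in I\mid \ell(b)<\ell(a)\}$.*

*Proof.* Lemma 3.2 with $H=I$ gives $I\models\tau(\Pi)$. Call a finite sequence of atoms of $I$ a *derivation* if each entry is supported by the set of earlier entries. Let $H$ be the set of atoms that occur in some derivation.

If $H$ supports $a\in I$, then a finite subset of $H$ does. Concatenate derivations containing the atoms of this subset, and append $a$. By monotonicity the result is a derivation, so $a\in H$. Lemma 3.2 now gives $H\models\tau(\Pi)^I$, and hence $H=I$ by stability.

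Let $\ell(a)$ be the earliest position at which $a$ occurs in any derivation. Take a derivation that has $a$ at this position. The entries before it support $a$, and each such entry $b$ satisfies $\ell(b)<\ell(a)$. Monotonicity completes the proof. ∎

We can now derive the two theorems of [Heuer, 2025, Sections 4.2.3 and 4.3.3].

**Theorem 4.3 (Ordered Completion, With and Without Level Mapping).** *Let $\Pi$ be a mini-gringo program, and let $I$ be a set of precomputed atoms whose predicates belong to $\mathcal L(\Pi)$.*

1. *$I$ is a stable model of $\Pi$ iff some extension of $I{\uparrow}\sigma_0$ to $\sigma_0^{lvl}$ satisfies $\mathit{OC}^*(\Pi)$.*
2. *If $I$ is finite, then $I$ is a stable model of $\Pi$ iff some extension of $I{\uparrow}\sigma_0$ to $\sigma_0^<$ satisfies $\mathit{OC}(\Pi)$. The direction from left to right also holds for infinite $I$.*

*Proof.* Let $I$ be stable. Take $\ell$ from Lemma 4.2, and give it the value $0$ on atoms outside $I$. Define $J$ by $\mathit{lvl}_p(\mathbf r)=\ell(p(\mathbf r))$ in case 1. In case 2, let $\mathbf s<_{qp}\mathbf r$ hold iff $\ell(q(\mathbf s))<\ell(p(\mathbf r))$. In both cases the order axioms hold, and $b\prec_J a$ iff $\ell(b)<\ell(a)$. By Lemma 3.3, $J$ also satisfies (2.1).

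Conversely, let an extension $J$ satisfy (2.1) and the order axioms. Then $\prec_J$ is well-founded. In case 1 it compares natural numbers, and in case 2 it is a strict partial order on a finite set. By Lemmata 3.3 and 4.1, $I$ is stable. ∎

**Remark 4.4.** The condition on the predicates of $I$ is implicit in [Heuer, 2025], and it is necessary. If $\Pi$ is the single fact $p$, its ordered completion does not mention $q$ and so accepts $\{p,q\}$. The condition excludes no stable model: by Lemma 4.2, every atom of a stable model is supported, so its predicate occurs in the head of a rule.

**Remark 4.5.** In our terminology, a *well-supported model* in the sense of [Heuer, 2025, Section 3.2] is a model of $\tau(\Pi)$ with a strict well-founded partial order in which every atom is supported by its predecessors. Lemmata 4.1 and 4.2 thus also prove his theorem that these are exactly the stable models.

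**Example 4.6.** We return to program (1.1). For $I=\{p(1),p(2),p(3)\}$, the sequences $p(3),p(1)$ and $p(3),p(2)$ are derivations. They give $p(3)$ the level $1$ and the other two atoms the level $2$. For $I=\{p(1),p(2)\}$, the empty set supports no atom of $I$. It therefore satisfies the reduct, and $I$ is not stable.

## 5 Conclusion

### 5.1 Contributions

We have proved both ordered completion theorems for mini-gringo directly from the definitions. Compared with [Heuer, 2025], the argument is simpler in three places.

First, Lemma 3.2 evaluates the reduct without rewriting it. This removes the reduct theories, the appendix that classifies them, the second definition of well-support, and the two transfer lemmata.

Second, Lemmata 4.1 and 4.2 use the minimality in the definition of a stable model as it stands. This removes the consequence operator, the conversion to definite clauses, and the appeal to [van Emden and Kowalski, 1976]. The theorem that stable models satisfy the ordinary completion is not needed either.

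Third, we construct levels first and obtain the order from them, so the two versions share one proof.

The last change also avoids a gap. [Heuer, 2025, Sections 3.2.3 and 4.3.3] defines the rank of an atom as the maximal length of a chain ending in it, and a well-founded order need not have such a maximum. For instance, the program

$$p(0),\qquad p(X+1)\leftarrow p(X),\qquad q\leftarrow p(X)$$

has a stable model that is well-supported by the order $p(0)\prec p(1)\prec\dots\prec q$, in which $q$ has no finite rank. Lemma 4.1 applies to this order without change, and Lemma 4.2 gives $q$ the level $2$.

### 5.2 Related Work

The theorems proved here are due to [Heuer, 2025], whose proof is the only earlier one for mini-gringo that we know of. Ordered completion itself, with its correctness on finite structures, is due to [Asuncion et al., 2012]. The characterisation of stable models by well-founded support goes back to [Elkan, 1990; Fages, 1991].

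The closest short proofs concern level mappings of ground programs: [Hitzler and Wendt, 2005, Theorems 3.1 and 3.3] and [Lierler and Susman, 2017, Theorem 1], the latter following [Niemelä, 2008]. Both obtain levels from the theorem that iterating the consequence operator yields the least model of the reduct. Both also work with rules that have at most one atom in the head and a conjunction of literals in the body. To use them for mini-gringo, one must first rewrite $\tau(\Pi)$ into such rules, show that this preserves stable models, and carry the levels back to the first-order formulas. Our proof needs neither the rewriting nor the least model theorem.

The individual ideas that we combine are known:

- Lemma 3.2 is a mini-gringo form of the characterisation of stable models by unfounded sets [Saccà and Zaniolo, 1990; Lee, 2005]. The clauses for $\Vdash$ in its proof are those of the logic of here-and-there, whose connection with the reduct is shown in [Ferraris, 2005].
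- The facts about $\mathit{val}$ and $\tau^B$ that we verify in Lemma 3.3 are from [Lifschitz et al., 2019].
- The choice of a minimal omitted atom in Lemma 4.1 is the argument used by [Lierler and Susman, 2017].
- Finite derivations, and numbering atoms by means of them as in Lemma 4.2, go back to [Elkan, 1990; Ben-Eliyahu and Dechter, 1994].

Our contribution is to apply these ideas through one relation that matches both the reduct and the first-order formulas of mini-gringo.

### 5.3 Future Work

Beyond Lemmata 3.2 and 3.3, the proof uses only that support is monotone and finitary. It would be interesting to determine for which extensions of mini-gringo, such as aggregates or conditional literals, these properties can be retained. Finitarity is used only in Lemma 4.2, which is therefore the step to revisit when a rule can have infinitely many positive premises.
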